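\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\none}[1]{\lVert #1\rVert_1}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\Es}{E_{\rm s}}
\newcommand{\Kc}{K_{\rm c}}
\newcommand{\Sc}{S_{\rm c}}
\newcommand{\nb}{n_{\rm b}}
\newcommand{\sES}{\sigma_{\rm ES}^2}
\newcommand{\sED}{\sigma_{\rm ED}^2}

\begin{document}

\title{A Short Convergence Proof for Multi-cell Non-coherent
Over-the-Air Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
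\maketitle

\begin{abstract}
In this paper, we revisit the convergence theorem of Adeli and \c{S}ahin for
federated edge learning with non-coherent majority votes in the uplink and the
downlink. The theorem is false as printed, so we prove a corrected statement and
show by examples that each correction is needed. The proof has three short steps
and uses no external lemma. It tracks the mean of each decision, which is linear
in the votes under Rayleigh fading. This removes the binomial sums and the
independence assumptions of the original argument. One application of Jensen's
inequality replaces Gauss's inequality and lowers the gradient-noise constant
from $2\sqrt2/3$ to $1/2$. The bound holds for every learning rate and batch
size, and it accounts for devices whose gradients differ.
\end{abstract}

\section{Introduction}
Over-the-air computation (OAC) lets a receiver aggregate the updates of many edge
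devices (EDs) from their superposed signals. For federated edge learning,
\c{S}ahin, Everette, and Hoque \cite{fsk,ppm} combined it with sign stochastic
gradient descent (signSGD) \cite{bernstein}. In their frequency-shift keying
majority vote (FSK-MV), an ED votes by activating one of two subcarriers, and an
edge server (ES) compares the two energies. Adeli and \c{S}ahin \cite{adeli} use
FSK-MV in both the uplink (UL) and the downlink (DL) of a multi-cell network.
Their main theorem asserts an $O(1/\sqrt T)$ rate over $T$ rounds for non-convex
losses.

The main task in such an analysis is to control wrong signs. In
\cite{fsk,ppm,adeli}, the number of correct votes is modeled as a binomial
variable, and the detector's error probability is summed against its
distribution, once per hop. The error of one vote is then bounded through
\cite[Lemma~D.1]{bernstein}, which rests on Gauss's inequality and has two
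regimes. The recent analysis in \cite{chenwang} uses the same lemma. A pointwise
comparison of signs, as in \cite[(B.8)]{jiang26}, avoids that lemma, but it gives
the gradient-noise constant $2$, which is weaker than the $2\sqrt2/3$ of
\cite{adeli}.

The tools that we use instead are known. The descent and telescoping argument is
that of \cite{bernstein}, and the formula for the comparison of two energies is
used in \cite{fsk,ppm,adeli}. Randomized signs with a linear mean are built into
the algorithms of \cite{safaryan,chzhen,jiang24}, and the linearity of the mean
received energy is exploited in \cite{michelusi}. We also use the fact that
Markov's inequality can be halved for a decreasing density (see
\cite{huber,klaassen}), which we reprove in one line.

In this study, we combine these tools into a short proof. Fading already makes
the energy detector a randomized sign with a linear mean, so two hops compose by
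multiplying two gains. We do not prove \cite[Theorem~1]{adeli} verbatim, because
it is false: its learning rate, a factor $K$, and two constants must be
corrected, and its proof uses an unstated hypothesis. We prove the corrected
theorem with a better constant, as a special case of a bound that does not need
that hypothesis.

{\em Notation:} $\E_t$ is the expectation conditioned on everything before round
$t$. The function $\sign(\cdot)$ acts entrywise, and a fair coin decides its
value at zero. Equation numbers of \cite{adeli} refer to its arXiv version.

\section{System Model}
We use the fixed-connectivity model of \cite{adeli}, with $K$ EDs and $S$ ESs.
The $s$th ES hears a set $\mathcal K_s$ of $\Kc$ EDs, and the $k$th ED hears a
set $\mathcal S_k$ of $\Sc$ ESs. These links have unit average power and all
others have zero power. The noise variance is $\sES$ at an ES and $\sED$ at an
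ED.

\subsection{Signal Model in Uplink and Downlink}
Both directions use the same detector for each gradient coordinate. A receiver
with noise variance $N_0$ that hears the votes $u_1,\dots,u_n\in\{\pm1\}$
observes, on two subcarriers,
\begin{equation}
r^{\pm}=\sqrt{\Es}\sum_{\ell:\,u_\ell=\pm1}h^{\pm}_\ell+\omega^{\pm},
\label{eq:signal}
\end{equation}
and outputs $v=\sign(|r^+|^2-|r^-|^2)$. Here $\Es=2$ is the symbol energy,
$h_\ell^\pm\sim\mathcal{CN}(0,1)$, and $\omega^\pm\sim\mathcal{CN}(0,N_0)$. The
unit-modulus randomization symbols of \cite{adeli} are absorbed into
$h_\ell^\pm$. Distinct links and noise samples are independent of one another,
of the transmitted votes, and of the past.

\subsection{Problem Statement and Learning Model}
The $k$th ED has a differentiable loss $F_k$ and a model
$\vw_k^{(t)}\in\mathbb R^Q$, where $\vw_k^{(0)}$ is deterministic. In round $t$,
it computes an estimate $\tilde\vg_k^{(t)}$ of
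$\vg_k^{(t)}=\nabla F_k(\vw_k^{(t)})$ from a batch of $\nb$ samples. Our goal is
to bound
\begin{equation*}
G_k\triangleq\E\Big[\frac1T\sum_{t=0}^{T-1}\none{\vg_k^{(t)}}\Big].
\end{equation*}

\section{Multi-cell Over-the-Air Computation}
\subsection{Uplink and Downlink OAC with FSK-MV}
In the UL, the $s$th ES applies the detector to the votes
$\sign(\tilde\vg_j^{(t)})$, $j\in\mathcal K_s$, and obtains
$\vv_{\rm ES}^{t,s}$. In the DL, the $k$th ED applies it to
$\vv_{\rm ES}^{t,s}$, $s\in\mathcal S_k$, and obtains
$\vv_{\rm ED}^{t,k}\in\{\pm1\}^Q$. With learning rate $\eta$, the update is
\begin{equation}
\vw_k^{(t+1)}=\vw_k^{(t)}-\eta\,\vv_{\rm ED}^{t,k}.
\label{eq:update}
\end{equation}
Each iterate takes finitely many values, so the expectations below are finite.
We define the gains
\begin{equation*}
\rho_{\rm UL}\triangleq\frac{\Es\Kc}{\Es\Kc+2\sES},\qquad
\rho_{\rm DL}\triangleq\frac{\Es\Sc}{\Es\Sc+2\sED},
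\end{equation*}
and $\rho\triangleq\rho_{\rm UL}\rho_{\rm DL}$. There are $\Sc\Kc$ two-hop paths
that end at the $k$th ED. Let $p_{kj}$ be the fraction of them that start at the
$j$th ED, so that $\sum_jp_{kj}=1$.

\subsection{Convergence Analysis}
We make the four assumptions of \cite{adeli}, for all $k$, $t$, and
$i$.\footnote{In \cite{adeli}, the linear term of Assumption~2 is printed with
the opposite sign, and Assumption~4 is printed for $\vg_k$ in place of
$\tilde\vg_k$. We use the standard forms from \cite{bernstein}.}

\begin{assumption}[Bounded loss function]
$F_k\ge F^*$.
\end{assumption}
\begin{assumption}[Smoothness]
For a non-negative vector $\vL$ and all $\vw,\vw'$, the remainder
\[
R_k(\vw,\vw')\triangleq F_k(\vw')-F_k(\vw)-\nabla F_k(\vw)^{\rm T}(\vw'-\vw)
\]
satisfies $|R_k(\vw,\vw')|\le\frac12\sum_iL_i(w_i'-w_i)^2$.
\end{assumption}
\begin{assumption}[Variance bound]
Given the past, $\tilde g_{k,i}^{(t)}-g_{k,i}^{(t)}$ has mean zero and variance
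at most $\sigma_i^2/\nb$, for a non-negative vector $\bm\sigma$.
\end{assumption}
\begin{assumption}[Unimodal, symmetric gradient noise]
Given the past, $\tilde g_{k,i}^{(t)}-g_{k,i}^{(t)}$ is symmetric about zero and
unimodal, i.e., its distribution function is concave on $(0,\infty)$.
\end{assumption}

Let $\Delta_k\triangleq F_k(\vw_k^{(0)})-F^*$. For $\eta=1/T$ and $\nb=T/\gamma$,
with $\gamma$ a positive integer, the claim of \cite[Theorem~1]{adeli} is
\begin{equation}
G_k\le\frac{\Delta_k+\frac K2\none{\vL}
+\frac{2\sqrt2}{3}B\sqrt\gamma\none{\bm\sigma}}{(K-2A)\sqrt T},
\label{eq:printed}
\end{equation}
where $A=1/(1+\sED)-B$ and
\[
B=\frac{\Sc(\sES+\Es\Kc)}{\Es(\Sc+2\sED)(\Kc+2\sES)}.
\]
The argument in \cite{adeli} supports \eqref{eq:printed} after the following four
corrections. Section~\ref{sec:examples} shows that none can be omitted.
\begin{enumerate}
\item The learning rate is $\eta=1/\sqrt T$, as the final rearrangement in that
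proof requires.
\item $K$ is replaced by $1$. The descent inequality there is summed over the EDs
on its right side only.
\item $A=(1-\rho)/2$ and $B=\rho$. Indeed, the right side of \cite[(18)]{adeli}
equals $(1-\rho)/2+\rho q$, where $q$ is the bound on the error probability of
one vote.
\item The voting EDs have the same true gradient as the $k$th ED. This is used
tacitly, since $q$ is computed from $\vg_k^{(t)}$ and applied to all of their
votes.
\end{enumerate}
The last condition says that the gradient mismatch
\begin{equation*}
D_k\triangleq\E\Big[\frac1T\sum_{t=0}^{T-1}\sum_{j=1}^K
p_{kj}\none{\vg_j^{(t)}-\vg_k^{(t)}}\Big]
\end{equation*}
is zero. We keep $D_k$ in the bound, since this costs only a triangle inequality.

\begin{theorem}\label{th:main}
Under Assumptions 1--4, for all $\eta>0$, $\nb$, $T$, and $k$,
\begin{equation}
G_k\le\frac{\Delta_k}{\rho\eta T}+\frac{\eta\none{\vL}}{2\rho}
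+\frac{\none{\bm\sigma}}{2\sqrt{\nb}}+2D_k.
\label{eq:main}
\end{equation}
In particular, if $\eta=1/\sqrt T$, $\nb=T/\gamma$, and $D_k=0$, then
\begin{equation}
G_k\le\frac{\Delta_k+\frac12\none{\vL}
+\frac12\rho\sqrt\gamma\none{\bm\sigma}}{\rho\sqrt T},
\label{eq:rate}
\end{equation}
which is the corrected form of \eqref{eq:printed} with $1/2$ in place of
$2\sqrt2/3$.
\end{theorem}

\begin{IEEEproof}
Fix a round $t$. Write $\vg_j=\vg_j^{(t)}$, and let
$\vm_j=\E_t[\sign(\tilde\vg_j^{(t)})]\in[-1,1]^Q$ be the mean vote of the $j$th
ED.

{\em Step 1 (the channel).} Given the votes, the two sums in \eqref{eq:signal}
involve disjoint links. Thus $|r^+|^2$ and $|r^-|^2$ are independent exponential
variables with means $\mu^\pm=\Es n^\pm+N_0$, where $n^\pm$ counts the votes
equal to $\pm1$. Hence $v=\pm1$ with probability $\mu^\pm/(\mu^++\mu^-)$, also
when one mean is zero, and
\begin{equation}
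\E[v\mid u_1,\dots,u_n]=\frac{\mu^+-\mu^-}{\mu^++\mu^-}
=\frac{\Es\sum_\ell u_\ell}{\Es n+2N_0}.
\label{eq:linear}
\end{equation}
This is linear in the votes. Applying it in the DL and then in the UL gives
\begin{equation}
\E_t[\vv_{\rm ED}^{t,k}]
=\frac{\rho_{\rm DL}}{\Sc}\sum_{s\in\mathcal S_k}\E_t[\vv_{\rm ES}^{t,s}]
=\rho\sum_jp_{kj}\vm_j.
\label{eq:mean}
\end{equation}

{\em Step 2 (one vote).} Condition on the past, and let
$\xi=\tilde g_{j,i}^{(t)}-g_{j,i}$ and $H(x)=\Prob(|\xi|>x)$. By Assumption~4,
$H$ is convex, hence continuous, on $(0,\infty)$. Jensen's inequality and
Assumption~3 give, for $x\ge0$,
\begin{equation*}
2xH(x)\le\int_0^{2x}H(y)\,dy\le\E_t|\xi|\le\frac{\sigma_i}{\sqrt{\nb}}.
\end{equation*}
Take $x=|g_{j,i}|$. If $x>0$, the vote has the wrong sign with probability
$H(x)/2$, by symmetry. Therefore
$g_{j,i}m_{j,i}=x-xH(x)\ge x-\sigma_i/(2\sqrt{\nb})$, which also holds for
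$x=0$. Summing over $i$ gives
$\vg_j^{\rm T}\vm_j\ge\none{\vg_j}-\none{\bm\sigma}/(2\sqrt{\nb})$. Replacing
$\vg_j$ by $\vg_k$ changes each side by at most $\none{\vg_j-\vg_k}$, so
\begin{equation}
\vg_k^{\rm T}\vm_j\ge\none{\vg_k}-\frac{\none{\bm\sigma}}{2\sqrt{\nb}}
-2\none{\vg_j-\vg_k}.
\label{eq:vote}
\end{equation}

{\em Step 3 (descent).} By Assumption~2 with \eqref{eq:update}, and then by
\eqref{eq:mean} and \eqref{eq:vote},
\begin{align*}
&\E_t\big[F_k(\vw_k^{(t)})-F_k(\vw_k^{(t+1)})\big]+\frac{\eta^2}{2}\none{\vL}\\
&\quad\ge\eta\,\vg_k^{\rm T}\E_t[\vv_{\rm ED}^{t,k}]\\
&\quad\ge\rho\eta\Big(\none{\vg_k}-\frac{\none{\bm\sigma}}{2\sqrt{\nb}}
-2\sum_jp_{kj}\none{\vg_j-\vg_k}\Big).
\end{align*}
Take expectations and sum over $0\le t<T$. The losses telescope to at most
$\Delta_k$ by Assumption~1. Dividing by $\rho\eta T$ gives \eqref{eq:main}.
\end{IEEEproof}

The proof never uses independence between votes. This matters in the DL: ESs that
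share an ED generally make dependent decisions, so the number of correct ones
need not be binomial.

\begin{remark}
Instead of $D_k=0$, one may postulate the bound that the argument of \cite{adeli}
needs: given the past, each vote reaching the $k$th ED differs from
$\sign(g_{k,i})$ with probability at most
$\sqrt2\sigma_i/(3|g_{k,i}|\sqrt{\nb})$. This gives
$\vg_k^{\rm T}\vm_j\ge\none{\vg_k}-\frac{2\sqrt2}{3}\none{\bm\sigma}/\sqrt{\nb}$
directly. Steps 1 and 3 then yield the corrected form of \eqref{eq:printed} under
this reading as well.
\end{remark}

\subsection{Extensions}
Theorem~\ref{th:main} extends to irregular deployments, which \cite{adeli} leaves
open. With fixed link powers $P_\ell$, the right side of \eqref{eq:linear} becomes
$\Es\sum_\ell P_\ell u_\ell/(\Es\sum_\ell P_\ell+2N_0)$. Hence
$\E_t[\vv_{\rm ED}^{t,k}]=\sum_jc_{kj}\vm_j$ for constants $c_{kj}\ge0$. Unless
they all vanish, the proof applies with $\rho=\sum_jc_{kj}$ and
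$p_{kj}=c_{kj}/\rho$.

The condition $D_k=0$ is an idealization even for a common loss, since different
DL decisions drive the models apart. Under fixed connectivity with $\Kc=K$, this
drift can be bounded.

\begin{corollary}\label{cor:drift}
Let Assumptions 1--4 hold and $\Kc=K$, and let all EDs have the same loss and
initial model. Then $D_k\le6\eta\sqrt T\none{\vL}$. Hence $G_k=O(T^{-1/4})$ for
$\eta=T^{-3/4}$ and $\nb=T/\gamma$.
\end{corollary}
\begin{IEEEproof}
Since $p_{kj}=1/K$, all EDs have the same mean step by \eqref{eq:mean}. Each
coordinate $d_i$ of $\vw_j^{(t)}-\vw_k^{(t)}$ is thus a martingale that starts at
zero and has increments bounded by $2\eta$. So $\E[d_i^2]\le\delta^2$ for $t<T$,
where $\delta=2\eta\sqrt T$. Drop the index $t$ and put
$\vz=\delta\sign(\vg_j-\vg_k)$. By Assumption~2,
\begin{align*}
\delta\none{\vg_j-\vg_k}&=R_k(\vw_k,\vw_j+\vz)-R_k(\vw_k,\vw_j)\\
&\qquad-R_k(\vw_j,\vw_j+\vz)\\
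&\le\frac32\sum_iL_i(d_i^2+\delta^2).
\end{align*}
Thus $\E\none{\vg_j-\vg_k}\le3\delta\none{\vL}$, which bounds $D_k$. The rate
follows from \eqref{eq:main}.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:examples}
The following examples are evaluated analytically. All of them have $Q=1$,
$S=\Sc=1$, $\Kc=K$, exact gradients, and a common initial model. They satisfy
Assumptions 1--4 with $F^*=0$, $L_1=1$, and $\sigma_1=0$.

\begin{example}[Corrections 1--3]\label{ex:constants}
Let $F_k(w)=w^2/2$, $w_k^{(0)}=a$, $\sES=0$, and $T=100$. By \eqref{eq:mean},
$\E[w_k^{(t)}]\ge a-\rho\eta t$, so $G_k\ge a-\rho\eta(T-1)/2$. The table compares
this lower bound with the right sides of \eqref{eq:printed} and \eqref{eq:main}.
\begin{center}\footnotesize
\begin{tabular}{cccc|c|cc}
\hline
$K$ & $a$ & $\eta$ & $\sED$ & $G_k\ge$ & \eqref{eq:printed} & \eqref{eq:main}\\
\hline
$1$ & $1$ & $1/T$ & $0$ & $0.505$ & $0.1$ & $0.505$\\
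$100$ & $10$ & $1/\sqrt T$ & $0$ & $5.05$ & $0.1$ & $5.05$\\
$1$ & $1$ & $1/\sqrt T$ & $9$ & $0.505$ & $19/172$ & $1$\\
\hline
\end{tabular}
\end{center}
Each row has $D_k=0$, since there is either one ED or an error-free DL. In the
first two rows, $\rho=1$, and both the printed and the corrected constants are
$A=0$ and $B=1$. In the third row, $\rho=1/10$, and the printed constants are
$A=9/190$ and $B=1/19$. Thus, for $m=1,2,3$, row $m$ violates \eqref{eq:printed}
when only correction $m$ is omitted. The first two rows also attain
\eqref{eq:main} with equality.
\end{example}

\begin{example}[Correction 4, heterogeneous data]
Let $K=2$, $F_1(w)=(w-1)^2/2$, and $F_2(w)=(w+1)^2/2$. By \eqref{eq:mean}, the two
models have equal means, so $\E[g_2^{(t)}-g_1^{(t)}]=2$. Hence $G_1+G_2\ge2$ for
all $\eta$ and $T$. This is an instance of the known failure of majority vote
under heterogeneous data \cite{hetero}.
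\end{example}

\begin{example}[Correction 4, homogeneous data]
Let $K=2$, $F_1(w)=F_2(w)=w^2/2$, $w_k^{(0)}=1$, and $\sED>0$. Given the past and
the decision $u$ of the ES, the two EDs decide independently, each with mean
$\rho_{\rm DL}u$. The difference of their decisions is therefore $2$ or $-2$ with
probability $(1-\rho_{\rm DL}^2)/4>0$ each, and $0$ otherwise, regardless of the
past. So $(w_1^{(t)}-w_2^{(t)})/\eta$ is a non-degenerate symmetric random walk
whose law does not depend on $\eta$. By the central limit theorem, its mean
absolute value is at least a positive constant times $\sqrt t$. Since $G_1=G_2$
and $|w_1|+|w_2|\ge|w_1-w_2|$,
\begin{equation*}
G_1\ge c\,\eta\sqrt T\qquad(T\ge2),
\end{equation*}
where $c>0$ depends only on $\sED$. In particular, $G_1$ does not tend to zero for
$\eta=1/\sqrt T$.

If $\eta\ge T^{-3/4}$, this bound gives $G_1\ge cT^{-1/4}$. Otherwise,
$w_1^{(t)}\ge1/2$ for all $t\le T^{3/4}/2$, so $G_1\ge T^{-1/4}/4$. Hence, without
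a hypothesis such as correction 4, no choice of $\eta$ and no constants
independent of $T$ make \eqref{eq:printed} true. The exponent in
Corollary~\ref{cor:drift} is also the best possible for the update
\eqref{eq:update}.
\end{example}

\section{Concluding Remarks}
In this paper, we correct the convergence theorem of \cite{adeli} and prove it
from the linearity of the detector's mean, the convexity of the noise tail, and a
telescoping sum. The rate is $O(T^{-1/2})$ when the voting EDs have equal
gradients. For a common loss and initial model under full connectivity, the drift
caused by the DL makes the worst-case rate $\Theta(T^{-1/4})$. For partial
connectivity, Theorem~\ref{th:main} holds, but we have not found general
conditions under which $D_k$ tends to zero. We leave this question for future
work.

\end{document}
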